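\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cRB}{\mathcal{RB}}\newcommand{\cRA}{\mathcal{RA}}
\newcommand{\bV}{\mathbf V}\newcommand{\bI}{\mathbf I}
\newcommand{\bA}{\mathbf A}\newcommand{\bS}{\mathbf S}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bW}{\mathbf W}
\newcommand{\bK}{\mathbf K}\newcommand{\bQ}{\mathbf Q}
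\newcommand{\bR}{\mathbf R}\newcommand{\bF}{\mathbf F}
\newcommand{\Ib}{{\bar{\mathbf I}}}
\newcommand{\AC}{\langle\cG\rangle}
\newcommand{\bow}{\cG^{bow}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\oo}{\mathrel{\circ\!\!-\!\!\circ}}
\newcommand{\oto}{\mathrel{\circ\!\!\to}}
\newcommand{\sto}{\mathrel{*\!\!\to}}
\newcommand{\os}{\mathrel{\circ\!\!-\!\!*}}

\title{Optimal Design of Experiments for Every Equivalence Class\\ of Directed Mixed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many experiments are needed to find the direct causes in a system with feedback and latent confounding, as a function of what has been observed. The causal graph is a directed mixed graph (DMG), and conditional independence (CI) is read through $\sigma$-separation. Given a Markov equivalence class, join two variables if some member of the class connects them by both a directed and a bidirected edge. The clique number $\omega$ of this graph is computable in polynomial time from the partial ancestral graph. We prove that, for every class, the minimax number of experiments lies between $\omega-2$ and $\omega+4\lceil\log_2\omega\rceil$. Two rounds attain the upper bound. The lower bound holds for fully adaptive strategies that see the complete interventional distributions. A logarithmic term is unavoidable for some classes, and a single round costs $\Theta(\omega^2)$ in the worst case. Once the ancestral relation is known, the answer is exact: we characterize the designs that recover the directed edges, give formulas for the optimal number and size of experiments, and show that adaptivity brings no gain. We also characterize the non-adaptive designs that recover the non-adjacent bidirected edges as well.
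\end{abstract}

\section{Introduction}

Distinguishing direct from indirect causes is a central aim of experimentation. Many systems contain both feedback loops and unmeasured common causes. Their structure is described by a directed mixed graph (DMG), in which directed cycles represent feedback and bidirected edges represent confounding \citep{bongers}. Observational conditional independences confine this graph to a Markov equivalence class (MEC). An investigator who has found the class needs to know how many experiments remain to be done, and on which variables.

For directed acyclic graphs (DAGs) without confounding, the answer is known class by class. \citet{eberhardt08} conjectured, and \citet{hauser} proved, that the minimax number of experiments is $\lceil\log_2 c\rceil$, where $c$ is the size of the largest undirected clique of the essential graph. There the only task is to orient edges. In a DMG an observed adjacency may not be an edge at all. If $X\to C\to Y$ and $C\bi Y$, then no conditioning set separates $X$ from $Y$, whether or not $X\to Y$ is present.

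Existing designs remove such artifacts by intervening on many variables at once. \citet{kocaoglu} treat confounding, \citet{mokhtarian} treat cycles, and \citet{xu} treat both. Xu and Zhang arrange the strongly connected components (SCCs) in layers and recover the directed edges with
\begin{equation}\label{eq:xz}
2\lceil\log_2\chi(\cG^{obs})\rceil+\textstyle\sum_k\zeta^k_{\max}
\end{equation}
experiments. Here $\cG^{obs}$ joins the pairs that cannot be separated observationally, $\chi$ is the chromatic number, and $\zeta^k_{\max}$ is the largest SCC size in layer $k$. They match the sum by a lower bound on specially constructed graphs, and they ask for adaptive designs and for instance-specific or MEC-dependent bounds. The distinction matters: there are classes on which \eqref{eq:xz} is linear in the number of variables although two experiments suffice (Example~\ref{ex:gap}).

We answer the question for the directed edges of every class. A \emph{bow} is a pair of edges $X\to Y$, $X\bi Y$. Join two variables when they form a bow in some member of the class, and let $\omega$ be the clique number of the resulting graph. We prove that the minimax number $N$ of experiments satisfies
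\[
\omega-2\ \le\ N\ \le\ \omega+4\lceil\log_2\omega\rceil .
\]
The number of variables does not enter. The proof rests on two facts. For a fixed ancestral relation, the edges that can carry a bow form a transitive relation, so experiments can be scheduled by rank. Moreover, one canonical graph forces every experiment that the class needs. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]\centering
\begin{tabular}{l|l|c}\hline
\textbf{Known in advance}&\textbf{Quantity}&\textbf{Value}\\\hline
MEC&Number, lower bound&$\omega-2$\\
&Number, two rounds&at most $\omega+4\lceil\log_2\omega\rceil$\\
&Number, one round&at most $\omega^2$; at least $\omega^2/4$ for some classes\\\hline
MEC and&Optimal number&exactly $\kappa$\\
ancestral relation&Optimal maximum size&exactly $\mu$\\\hline
\end{tabular}
\caption{Experiments needed to recover the directed edges. The parameters $\kappa$ and $\mu$ are given in Definition~\ref{def:screen}.}\label{tab}
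\end{table}

To our knowledge, no such class-by-class answer was available even for acyclic graphs with confounding. The contributions are the following.
\begin{itemize}
\item \textbf{Lower bounds for every class.} We identify experiments that every correct strategy must perform (Theorem~\ref{thm:lower}). For acyclic canonical graphs, no other statistical test can replace them, even when the data are linear Gaussian (Theorem~\ref{thm:dist}).
\item \textbf{Matching designs.} The same experiments suffice once the ancestral relation is known (Theorem~\ref{thm:exact}). This gives the main result, Theorem~\ref{thm:main}. Its logarithmic term and its quadratic one-round bound are of the right order (Theorem~\ref{thm:sharp}).
\item \textbf{Bidirected edges and bounded size.} We characterize the one-round designs that also recover the non-adjacent bidirected edges (Theorem~\ref{thm:bidirected}), and we find the exact threshold on experiment size (Theorem~\ref{thm:bounded}).
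\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} states the problem. Section~\ref{sec:structure} analyzes an equivalence class, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:unb} and~\ref{sec:bounded} give designs of unbounded and bounded size. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Causal structure learning without experimental design}

\textbf{Latent confounders.} Maximal ancestral graphs (MAGs) record the independences and ancestral relations of an acyclic model \citep{rs}, and a partial ancestral graph (PAG) represents their equivalence class \citep{zhang-b}. \citet{zhang-a} introduced \emph{invisible} edges and showed that they are the directed edges of a MAG that may be confounded. Our relation $\prec$ is his notion, extended to cyclic graphs. \citet{borboudakis} study which edges of a MAG must be direct or unconfounded. \citet{hu} show that projection to a MAG preserves heads and tails, by a path-shortening argument that we adapt in Lemma~\ref{lem:canonical}. The proof of Lemma~\ref{lem:decoy} is related to the equivalence-preserving edge changes of \citet{zs}.

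\textbf{Cycles.} The $\sigma$-separation criterion is due to \citet{forre}. \citet{mooij} prove that PAGs also represent the MECs of DMGs, and that definitely visible edges remain unconfounded in the presence of cycles.

\subsection{Causal structure learning with experimental design}

\textbf{Bounds that depend on the class.} For DAGs, the theorem of \citet{hauser} has been refined to individual instances by \citet{choo}. With confounding, the closest precursor is \citet{meganck}, who give rules for experiments that orient a PAG and then remove its non-causal edges. We follow the same plan and determine its optimal cost.

\textbf{Bounds in terms of graph parameters.} \citet{kocaoglu} and \citet{addanki} bound the number of experiments for acyclic models by degree, depth or collider counts. \citet{mokhtarian} and \citet{xu} use SCC sizes, and our first round is their colored separating system applied to a smaller graph. \citet{zhou} characterize equivalence under a given set of hard interventions in the acyclic case.

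\textbf{Tests other than CI.} If the model is known to be linear, a separating system suffices \citep{hyttinen}. Without that knowledge, \citet{eberhardt13} exhibits particular models that only a large simultaneous intervention can distinguish. Theorem~\ref{thm:dist} extends this phenomenon to almost every linear Gaussian model on every MAG.

\section{Preliminaries and Problem Description}\label{sec:prelim}

\subsection{Preliminary Graph Definitions}

A DMG $\cG$ on a finite set $\bV$ has directed edges $X\to Y$, also written $(X,Y)$, and bidirected edges $X\bi Y$, without self-loops. We write $Pa$, $Sib$ and $Anc$ for parents, siblings and ancestors, and extend them to sets by union. Every node is its own ancestor. The \emph{family} of $\bS$ is $Fa(\bS)=\bS\cup Pa(\bS)$.

The \emph{ancestral relation} is $X\le Y\iff X\in Anc(Y)$. We write $X\sim Y$ if $X$ and $Y$ lie in one SCC, and $X<Y$ if $X\le Y$ but $X\not\sim Y$. A set is \emph{ancestral} if it contains its parents. Following \citet{xu}, $\cRB(\cG)$ is the directed part of $\cG$. The graph $\cRA(\cG)$ also retains the \emph{non-adjacent} bidirected edges, whose endpoints share no directed edge.

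\subsection{Generative Model and Experiments}

The data come from a simple structural causal model (SCM) in the sense of \citet{bongers}. Its graph has $X\to Y$ when $X$ enters the equation of $Y$, and $X\bi Y$ when the two equations share an exogenous variable. An \emph{experiment} $\bI\subseteq\bV$ replaces the equations of $\bI$ by independent random values. The resulting graph $\cG_\Ib$ lacks all edges with an arrowhead in $\bI$.

We assume that the SCM is \emph{faithful in every experiment}: the CI relations of $P_{do(\bI)}$ are exactly the $\sigma$-separations of $\cG_\Ib$. This is Scenario~2 of \citet{xu}, applied to each experiment. For acyclic graphs, $\sigma$-separation is $d$-separation.

\subsection{$\sigma$-separation and Moral Graphs}

Paths may repeat nodes. An \emph{exit} of a path is an inner occurrence of a node from which an incident edge of the path is directed into another SCC. A path between $X$ and $Y$ is \emph{open} given $\bZ$ if its colliders lie in $Anc(\{X,Y\}\cup\bZ)$ and none of its exits lies in $\bZ$. If there is no open path, $\bZ$ \emph{$\sigma$-separates} $X$ and $Y$. The set of these separations is $IM(\cG)$. Two nodes are \emph{inseparable} if no set $\sigma$-separates them.

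\begin{definition}[Districts and moral graphs]
Two distinct nodes are \emph{tied} if they are siblings or lie in one SCC. The \emph{districts} of an ancestral set $\bA$ are its connected components under ties, and $Dis(X;\bA)$ is the district of $X$. The \emph{moral graph} of $\bA$ joins two nodes when both belong to $Fa(\bS)$ for some district $\bS$ of $\bA$.
\end{definition}

The following criterion is known in various forms \citep{richardson,forre}.

\begin{proposition}\label{prop:moral}
A set $\bZ$ $\sigma$-separates $X$ and $Y$ if and only if it separates them in the moral graph of $\bA=Anc(\{X,Y\}\cup\bZ)$.
\end{proposition}
\begin{proof}
Each node of an open path is an ancestor of a collider or an endpoint, so the path lies in $\bA$. Cut it at its exits. The inner nodes of a piece lie in one district, whose family contains both ends of the piece. The ends of a single edge also lie in the family of one district. Hence the exits form a walk from $X$ to $Y$ in the moral graph that avoids $\bZ$.

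Conversely, two nodes of $Fa(\bS)$ are connected by a path without exits: step into $\bS$ from each end if necessary, and use bidirected edges and edges within SCCs in between. Replacing each edge of a moral path that avoids $\bZ$ in this way gives an open path.
\end{proof}

We will use three consequences of the proposition and the definitions.
\begin{itemize}
\item[(M1)] $X$ and $Y$ are inseparable if and only if $X,Y\in Fa(\bS)$ for a district $\bS$ of $Anc(\{X,Y\})$.
\item[(M2)] Two DMGs with the same ancestral relation and the same moral graphs have the same $IM$.
\item[(M3)] If $Y\in Fa(\bS)$ for a district $\bS$ of $\bA$, and no $C\in\bA$ has $Y<C$, then $Y\in\bS$.
\end{itemize}

\subsection{Partial Ancestral Graphs}

The MEC $[\cG]$ consists of all DMGs $\cH$ with $IM(\cH)=IM(\cG)$. A \emph{MAG} is an acyclic DMG in which siblings are incomparable under $\le$ and all inseparable pairs are adjacent. Every MEC contains a MAG \citep{rs,mooij}. The PAG $\cP$ joins the inseparable pairs. It shows an arrowhead or a tail where all MAGs of the class agree, and a circle elsewhere. Its edges are thus $\to$, $\bi$, $\oto$ and $\oo$, and $*$ stands for any mark. A \emph{circle component} is a connected component of the graph of $\oo$ edges. We use the following published facts.
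\begin{itemize}
\item[(P1)] In every member of $[\cG]$, cyclic or not, an edge $X\sto Y$ of $\cP$ implies $Y\not\le X$, and an edge $X\to Y$ of $\cP$ implies $X\le Y$ \citep[Theorem~1]{mooij}.
\item[(P2)] If $X\sto Y\os Z$ in $\cP$ and $X\ne Z$, then $X\sto Z$ in $\cP$ \citep[Lemma~A.1]{zhang-b}.
\item[(P3)] The $\oo$ edges form a chordal graph. Orienting that graph as a DAG without unshielded colliders, and replacing each $\oto$ by $\to$, gives a MAG in $[\cG]$ \citep[Section~4 and Theorem~2]{zhang-b}. We call it a \emph{reference MAG}. By chordality, any chosen clique of each circle component can be placed first in that component.
\item[(P4)] Suppose two equivalent MAGs both contain $Z\sto C_1\bi\cdots\bi C_i$, with distinct nodes and $i\ge2$. Suppose that in both, $C_1,\dots,C_{i-1}$ are parents of a further node $Y$, which is adjacent to $C_i$ but not to $Z$. Then $C_i\to Y$ holds in both or in neither. This is the discriminating path property \citep{sr}.
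\end{itemize}
Following \citet{zhang-a}, an edge $X\to Y$ of $\cP$ is \emph{definitely visible} if $\cP$ contains a path $Z\sto C_1\bi\cdots\bi C_k=X$, $k\ge1$, with $C_i\to Y$ for every $i$ and with $Z\neq Y$ not adjacent to $Y$.

\subsection{Problem Description}

A \emph{strategy} receives the observational independences for free. It then chooses experiments $\bI$, receives $IM(\cG_\Ib)$ for each, and finally outputs a directed graph. Choices may depend on earlier answers, and a \emph{round} is a batch of experiments chosen together. A strategy is \emph{correct} on a class $\mathcal C$ if it outputs $\cRB(\cH)$ whenever the true graph is $\cH\in\mathcal C$. Let $N(\mathcal C)$ be the least worst-case number of experiments of a correct strategy.

We study two classes. One is the MEC $[\cG]$. The other is the \emph{ancestral class} $\AC$, which consists of the members of $[\cG]$ with the same ancestral relation as $\cG$.

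\section{Structure of an Equivalence Class}\label{sec:structure}

\subsection{The Canonical Graph}

\begin{definition}[Canonical graph]
The \emph{canonical graph} $\cG^*$ has the following edges between inseparable nodes $X,Y$: the edge $X\to Y$ if $X\le Y$, and the edge $X\bi Y$ if $X\sim Y$ or if $X$ and $Y$ are incomparable.
\end{definition}

This graph depends only on $\AC$. It contains every directed edge of every member, and its ancestral relation is again $\le$. A MAG is its own canonical graph. We write $Pa^*$, $Sib^*$, $Fa^*$ for relations in $\cG^*$, and put $In(X)=Fa^*(X)\cup Sib^*(X)$. Note that $In(Y)\cap Anc(Y)=Fa^*(Y)$.

\begin{definition}[Invisible edges]
For $X\in Pa^*(Y)$, let $\bR(X,Y)$ be the set of nodes reachable from $X$ along bidirected edges of $\cG^*$ without leaving $Pa^*(Y)$, including $X$. We write
\[
X\prec Y\quad\text{if}\quad X\in Pa^*(Y)\ \text{ and }\ In(\bR(X,Y))\subseteq In(Y).
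\]
\end{definition}

No node $Z\in In(\bR(X,Y))$ has $Y<Z$. The inclusion therefore says that every such $Z\neq Y$ is inseparable from $Y$. If $X\prec Y$, then $C\prec Y$ for all $C\in\bR(X,Y)$. In particular,
\begin{equation}\label{eq:inherit}
X\prec Y\ \Longrightarrow\ Fa^*(X)\subseteq Fa^*(Y)\ \text{ and }\ Sib^*(X)\subseteq\{Y\}\cup Sib^*(Y)\cup\{C:C\prec Y\}.
\end{equation}

Call distinct nodes $X,Y$ \emph{linked} in a DMG if they lie in one district of $Anc(\{X,Y\})$. They then share a district in every ancestral set that contains both. Tied nodes are linked, and linked nodes are inseparable.

\begin{lemma}\label{lem:link}
Let $\cH\in\AC$, and take links in $\cH$.
\begin{itemize}
\item[(a)] Siblings of $\cG^*$ are linked, and $Fa^*(Y)\subseteq Fa_\cH(Dis_\cH(Y;Anc(Y)))$ for every $Y$.
\item[(b)] If $X,Y$ are linked and $X\le Y$, then $X\prec Y$. In particular, distinct nodes of one SCC are related by $\prec$ in both directions.
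\item[(c)] If $C$ is linked to distinct nodes $U$ and $U'$, and $C\le U'$, then $U$ and $U'$ are linked.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from (M1) and (M3). For (b), let $C\in\bR(X,Y)$ and $Z\in In(C)\setminus\{Y\}$, and put $\bS=Dis_\cH(Y;Anc(\{Y,Z\}))$. Then $X\in\bS$. By (a), $C\in\bS$ and $Z\in Fa_\cH(\bS)$, so $Z$ is inseparable from $Y$. For (c), all three nodes lie in $Anc(\{U,U'\})$ and hence in one of its districts.
\end{proof}

\begin{lemma}[Transitivity]\label{lem:trans}
If $X\prec Y\prec Z$ and $X\ne Z$, then $X\prec Z$.
\end{lemma}
\begin{proof}
We have $In(Y)\subseteq In(Z)$, and $X\in Pa^*(Z)$ by \eqref{eq:inherit}. Take a bidirected path inside $Pa^*(Z)$ from $X$ to a node $C$. If it stays in $Pa^*(Y)$, then $In(C)\subseteq In(Y)\subseteq In(Z)$. Otherwise its first node outside $Pa^*(Y)$ belongs to $In(Y)$, so it is $Y$ or a sibling of $Y$. Then $C\in\bR(Y,Z)$, and again $In(C)\subseteq In(Z)$.
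\end{proof}

A \emph{chain} is a sequence of distinct nodes $Y_1\prec\cdots\prec Y_k$. By Lemma~\ref{lem:trans}, $Y_i\prec Y_j$ whenever $i<j$.

\begin{lemma}\label{lem:nest}
Let $\bA$ be ancestral in $\cG^*_\Ib$, and let $X\prec Y$ with $X,Y\in\bA\setminus\bI$. Then $Fa(Dis(X;\bA))\subseteq Fa(Dis(Y;\bA))$ in $\cG^*_\Ib$.
\end{lemma}
\begin{proof}
All ties of $\cG^*_\Ib$ are bidirected edges. If $Dis(X;\bA)\subseteq Pa^*(Y)$, this district lies in $\bR(X,Y)$, and its family lies in $In(Y)\cap Anc(Y)=Fa^*(Y)$. Otherwise follow a bidirected path in the district from $X$ to the first node outside $Pa^*(Y)$. That node is $Y$ or a sibling of $Y$, and it is not in $\bI$. The two districts then coincide.
\end{proof}

\begin{lemma}\label{lem:canonical}
$\cG^*\in\AC$.
\end{lemma}
\begin{proof}
By (M2), it suffices to compare moral graphs on an ancestral set $\bA$. Lemma~\ref{lem:link}(a) shows that every moral edge of $\cG^*$ is a moral edge of $\cG$.

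Conversely, let $\bS$ be a district of $\bA$ in $\cG$. Choose $T\in\bS$ maximal under $<$, and put $\bS^*=Dis_{\cG^*}(T;\bA)$. For $C\in\bS\setminus\{T\}$, take a shortest sequence $C=C_0,\dots,C_k=T$ in $\bS$ whose consecutive terms are linked in $\cG$. By Lemma~\ref{lem:link}(c), no inner term is an ancestor of a neighboring term. Since $T$ is maximal, consecutive terms among $C_1,\dots,C_k$ are incomparable, and hence siblings in $\cG^*$. Thus $C_1\in\bS^*$.

Also $C_1\not<C$, so either $C\in Sib^*(C_1)$ or $C\prec C_1$. By Lemma~\ref{lem:nest}, $Fa_\cG(C)\subseteq Fa^*(C)\subseteq Fa^*(\bS^*)$. Therefore $Fa_\cG(\bS)\subseteq Fa^*(\bS^*)$.
\end{proof}

For $\bK\subseteq\bV$, let $\cG^{\bK}$ be $\cG^*$ together with the edges $C\bi K$ for all $K\in\bK$ and $C\prec K$. In two cases, no CI test in any experiment detects this added confounding.

\begin{lemma}\label{lem:free}
Let $\bK=\{Y\}$, or let $\bK=\{X,Y\}$ with $X\prec Y$ or $X\in Sib^*(Y)$. If $\cG^*\subseteq\cH\subseteq\cG^{\bK}$, then $IM(\cH_\Ib)=IM(\cG^*_\Ib)$ for every $\bI$.
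\end{lemma}
\begin{proof}
The directed edges agree. Fix an ancestral set $\bA$ of $\cG^*_\Ib$. If $\bK$ misses $\bA\setminus\bI$, no edge is added inside $\bA$. Otherwise let $T=Y$ if $Y\in\bA\setminus\bI$, and $T=X$ if not. Apply Lemma~\ref{lem:nest} at most twice. Every district that meets an added edge then has its family inside $Fa(Dis(T;\bA))$. Merging such districts creates no moral edge, so (M2) applies.
\end{proof}

By Lemmas~\ref{lem:link}(b), \ref{lem:canonical} and~\ref{lem:free}, $X\prec Y$ holds exactly when some member of $\AC$ contains the bow $X\to Y$, $X\bi Y$.

\subsection{The Bow Graph}

\begin{definition}[Bow graph]
Write $X\lhd Y$ if $X$ and $Y$ are adjacent in $\cP$ and their edge neither has an arrowhead at $X$ nor is definitely visible. The \emph{bow graph} $\bow$ joins $X$ and $Y$ when $X\lhd Y$ or $Y\lhd X$. Its clique number is $\omega$.
\end{definition}

Every $\oo$ and $\oto$ edge belongs to $\bow$. An edge $X\sto Y$ of $\cP$ always joins different circle components. Otherwise, applying (P2) along a path of $\oo$ edges from $Y$ to $X$ would put an arrowhead on the last edge of that path.

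\begin{lemma}\label{lem:bow}
\leavevmode
\begin{itemize}
\item[(a)] If $X\prec Y$ for some member of $[\cG]$, then $X\lhd Y$.
\item[(b)] Let $X\lhd Y$, and let $\cM$ be a reference MAG containing $X\to Y$. If every parent of $X$ in its circle component is adjacent to $Y$, then $X\prec Y$ in $\cM$.
\item[(c)] Every clique of $\bow$ is a chain in some reference MAG.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (P1) there is no arrowhead at $X$. Again by (P1), a path witnessing definite visibility would give $C_1\in\bR(X,Y)$ and $Z\in In(C_1)\setminus In(Y)$.

(b) Suppose not. Then $\cM$ contains a path $Z\sto C_1\bi\cdots\bi C_k=X$ of distinct nodes, with all $C_i\to Y$ and with $Z\neq Y$ not adjacent to $Y$. The bidirected edges of $\cM$ are bidirected in $\cP$.

Suppose the first edge has no arrowhead at $C_1$ in $\cP$. Then it is $Z\oo C_1$, and the hypothesis excludes $k=1$. By (P2), $C_2\sto Z$ in $\cP$. This edge is bidirected, since otherwise $\cM$ would contain both $C_2\to Z\to C_1$ and $C_1\bi C_2$. So we can drop $C_1$ from the path.

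We may thus assume that all arrowheads of the path appear in $\cP$. By (P2), the edge between $C_1$ and $Y$ has no circle at $C_1$, so $C_1\to Y$ in $\cP$. By (P4) and induction, $C_i\to Y$ in $\cP$ for all $i$. Hence $X\to Y$ is definitely visible, a contradiction.

(c) A clique $\bK$ meets each circle component in a clique of $\oo$ edges. Choose $\cM$ with these cliques first. All edges within $\bK$ are directed in $\cM$, so they order $\bK$ linearly. Let $X\to Y$ be one of them. In $\cP$ it is $\oo$ or has an arrowhead at $Y$, and in both cases $X\lhd Y$. The parents of $X$ in its circle component lie in $\bK\setminus\{Y\}$, so (b) applies.
\end{proof}

Parts (a) and (c) show that $\bow$ is the graph described in the introduction.

\begin{proposition}\label{prop:color}
Given $\cP$, one can compute in polynomial time both $\omega$ and a proper coloring of $\bow$ with at most $\omega^2$ colors.
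\end{proposition}
\begin{proof}
Write $X\lessdot Y$ if $X\lhd Y$ and $X\sto Y$ in $\cP$. We claim that $X\lessdot Y\lhd Z$ implies $X\lessdot Z$. Here $Z\ne X$, and $X,Y$ lie in different circle components. Choose a reference MAG in which both come first. Lemma~\ref{lem:bow}(b) gives $X\prec Y\prec Z$. Hence $X\prec Z$, and so $X\lhd Z$.

It remains to exclude $X\oo Z$. If that edge were present, $Y\oo Z$ would put $X$ and $Y$ in one component, while $Y\sto Z$ would give $Y\sto X$ by (P2). Both are impossible, which proves the claim.

Thus $\lessdot$ is a strict partial order whose chains are cliques of $\bow$. Give each node the length of the longest $\lessdot$-chain ending at it, together with its color in an optimal coloring of the chordal graph of $\oo$ edges. These pairs color $\bow$ properly and take at most $\omega^2$ values.

The claim also shows that all nodes of a circle component $\bQ$ have the same set $Pr(\bQ)$ of $\lessdot$-predecessors. Let $b(\bQ)$ be the clique number of $\bow$ on $Pr(\bQ)$, and let $c(\cdot)$ denote clique numbers in the chordal graph. Split a clique at the component of a $\lessdot$-maximal node. This gives
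\[
\omega=\max_{\bQ}\{b(\bQ)+c(\bQ)\},\qquad
b(\bQ)=\max_{\bQ'\cap Pr(\bQ)\ne\varnothing}\{b(\bQ')+c(\bQ'\cap Pr(\bQ))\},
\]
where an empty maximum is $0$. Since $Pr(\bQ')\subsetneq Pr(\bQ)$ in the second formula, this is a polynomial-time recursion.
\end{proof}

\section{Lower Bounds on $\max_{\bI\in\cI}|\bI|$ and $|\cI|$}\label{sec:lower}

Throughout, $\cI$ denotes the collection of experiments performed. Section~\ref{sec:lowD} treats CI tests and Section~\ref{sec:lowall} treats arbitrary tests. Section~\ref{sec:lowsharp} gives two classes on which finding the ancestral relation has a further cost.

\subsection{Lower Bound for Identifying Directed Edges}\label{sec:lowD}

\begin{definition}[Screening]\label{def:screen}
For a directed edge $e=(X,Y)$ of $\cG^*$, put
\[
\bW(e)=\{C:\ C\prec Y\text{ and }X\in Fa^*(C)\}.
\]
An experiment $\bI$ \emph{screens} $e$ if $\bW(e)\subseteq\bI$ and $Y\notin\bI$. The edge is \emph{doubtful} if $\bW(e)\ne\varnothing$ and $X$ remains an ancestor of $Y$ when $e$ is deleted from $\cG^*$. A node is \emph{doubtful} if it is the head of a doubtful edge. Let $\kappa(\cG)$ be the largest number of nodes in a chain of doubtful nodes, and let $\mu(\cG)$ be the largest $|\bW(e)|$ over doubtful edges. Both are $0$ if no edge is doubtful.
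\end{definition}

\begin{example}
In a DAG, $C\prec Y$ means that $C\to Y$ and $Pa(C)\subseteq Pa(Y)$. In the complete DAG on $X_1,\dots,X_n$ with $n\ge3$, we have $\bW(X_i,X_j)=\{X_i,\dots,X_{j-1}\}$, and this edge is doubtful when $j\ge i+2$. So $\kappa=n-2$ and $\mu=n-1$. For a strongly connected graph on $n\ge3$ nodes, $\kappa=n$ and $\mu=n-1$.
\end{example}

For a doubtful edge $e=(X,Y)$, define the \emph{decoy} $\cG_e$ as follows. Delete $e$ from $\cG^*$ and add $C\bi Y$ for every $C\in\bW(e)$. If $X\in\bW(e)$, also add $S\bi Y$ for every $S\in Sib^*(X)\setminus\{Y\}$.

\begin{lemma}\label{lem:decoy}
If $\bI$ does not screen the doubtful edge $e$, then $IM((\cG_e)_\Ib)=IM(\cG^*_\Ib)$. In particular, $\cG_e\in\AC$.
\end{lemma}
\begin{proof}
By \eqref{eq:inherit}, $\cG^*\subseteq\cG_e+e\subseteq\cG^{\{Y\}}$. By Lemma~\ref{lem:free}, it suffices to compare $\cH=(\cG_e+e)_\Ib$ with $\cH'=(\cG_e)_\Ib$. They coincide if $Y\in\bI$. Otherwise choose $C\in\bW(e)\setminus\bI$.

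In both graphs the ties are the bidirected edges, so they have the same ties. An ancestral set of $\cH$ that contains $Y$ also contains $C$. Since $C\bi Y$ and $X\in Fa_{\cH'}(C)$, deleting $e$ changes the family of no district. Hence the two moral graphs agree on every ancestral set of $\cH$.

Consider a separation query, and let $\bA$ and $\bA'$ be the ancestors of its nodes in $\cH$ and $\cH'$. If $\bA=\bA'$, Proposition~\ref{prop:moral} gives the same answer in both graphs. Suppose $\bA\neq\bA'$. Then $Y\in\bA$. Moreover $C=X$, since otherwise $X\to C\to Y$ replaces $e$. By \eqref{eq:inherit}, every parent of $X$ other than $Y$ is a parent of $Y$. A shortest directed path can therefore use $e$ only as its first edge. It follows that $\bA'=\bA\setminus\{X\}$, that $X$ is not in the query, and that $Y$ is the only child of $X$ in $\bA$.

Let $\bS=Dis_\cH(Y;\bA)$, which contains $X$. The moral neighbors of $X$ all lie in the clique $Fa_\cH(\bS)$, so deleting $X$ from the moral graph does not affect the query. Every other sibling of $X$ is a sibling of $Y$, so $\bS\setminus\{X\}$ is a district of $\bA'$ in $\cH'$. By \eqref{eq:inherit}, its family is $Fa_\cH(\bS)\setminus\{X\}$. The remaining graph is thus the moral graph of $\bA'$ in $\cH'$, and the answers agree again.

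Finally, $\varnothing$ does not screen $e$, and deleting $e$ preserves $\le$. With Lemma~\ref{lem:canonical}, this gives $\cG_e\in\AC$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let a strategy be correct on $\AC$. When the true graph is $\cG^*$, its experiments $\cI$ screen every doubtful edge. Consequently $|\cI|\ge\kappa(\cG)$ and $\max_{\bI\in\cI}|\bI|\ge\mu(\cG)$.
\end{theorem}
\begin{proof}
If a doubtful edge $e$ is never screened, then by Lemma~\ref{lem:decoy} the strategy receives the same answers on $\cG_e$. It errs on one of the two graphs. This proves the first claim and the bound on size.

Take a chain $Y_1\prec\cdots\prec Y_\kappa$ of doubtful nodes and a doubtful edge $e_1=(X,Y_1)$. By \eqref{eq:inherit}, $X\in Fa^*(Y_j)$ for every $j$. If $X=Y_j$ for some $j$, then $Y_1,\dots,Y_j$ lie in one SCC, and we reorder $Y_2,\dots,Y_j$ so that $X=Y_2$.

For $j\ge2$ with $Y_j\ne X$, put $e_j=(X,Y_j)$. Then $Y_1,\dots,Y_{j-1}\in\bW(e_j)$, and the path $X\to Y_1\to Y_j$ shows that $e_j$ is doubtful. If $X=Y_2$, let $e_2$ be any doubtful edge into $Y_2$, and note that $Y_2\in\bW(e_1)$. For any two of these $\kappa$ edges, the head of one lies in the set $\bW$ of the other. No experiment screens both.
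\end{proof}

\begin{corollary}\label{cor:lower}
Every MEC contains a MAG $\cM$ with $\kappa(\cM)\ge\omega-2$. Hence $N([\cG])\ge\omega-2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:bow}(c), some reference MAG has a chain $Y_1\prec\cdots\prec Y_\omega$. For $j\ge3$, the edge $(Y_1,Y_j)$ is doubtful because of $Y_2$.
\end{proof}

\subsection{Lower Bound for Arbitrary Tests}\label{sec:lowall}

One might hope to beat Theorem~\ref{thm:lower} with do-see tests, or with other comparisons of distributions. We show that this is impossible when the canonical graph is acyclic.

A \emph{linear Gaussian SCM} on a MAG $\cM$ has equations
\[
V=m_V+\varepsilon_V,\qquad m_V=\sum_{P\in Pa(V)}\beta_{PV}P+\sum_{S\in Sib(V)}\gamma_{VS}L_{\{V,S\}},
\]
where the variables $\varepsilon$ and $L$ are independent standard normal. Intervention values are also taken standard normal. We use the standard fact that a linear Gaussian model on a DAG, with some nodes latent, is faithful unless its coefficients lie in a proper algebraic set \citep[Theorem~3.2]{sgs}. Fixing the noise variances at one is no restriction, since variables can be rescaled.

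\begin{theorem}\label{thm:dist}
Let $\cM$ be a MAG. For almost all coefficients, the linear Gaussian SCM on $\cM$ is faithful in every experiment and has the following property. For each doubtful edge $e$, there is an acyclic SCM with graph $\cM_e$, faithful in every experiment, that has the same distribution in every experiment not screening $e$.
\end{theorem}
\begin{proof}
Let $e=(X,Y)$ and $\bW'=\bW(e)\setminus\{X\}$. Every node of $\bW'$ is a child of $X$ and a parent of $Y$. We make these nodes pass the value of $X$ to $Y$ without changing their distribution.

\textbf{Encoding.} By the isomorphism theorem for atomless standard probability spaces, there is a Borel bijection $\varphi:[0,1)^2\to\mathbb R$ that carries Lebesgue measure to the Cauchy law. Fix a homeomorphism $h:\mathbb R\to(0,1)$. For $C\in\bW'$, replace $\varepsilon_C$ by a sequence $U_C=(a_k,b_k,t_k)_{k\ge1}$ of independent uniform variables, and put
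\[
\xi_k=\varphi\bigl(a_k,\ (b_k+h(X))\bmod 1\bigr).
\]
For each value of $X$, the $\xi_k$ are independent Cauchy variables. The $N(m_C,1)$ density is bounded by a multiple of the Cauchy density. Generate $C$ from this normal law by rejection sampling, with proposals $\xi_k$ and acceptance variables $t_k$. The law of $C$ given its parents and the variables $L$ is unchanged. Hence so is every interventional distribution.

\textbf{Decoding.} Give the equation of $Y$ access to every $U_C$. Say that $C$ \emph{responds} if $\varphi^{-1}(C)=(a_k,b)$ for some $k$ and $b$. If $C\notin\bI$, then almost surely $C$ responds for exactly one $k$, and $X=h^{-1}((b-b_k)\bmod1)$. If $C\in\bI$, its value is independent of $U_C$, so almost surely it does not respond.

Let $\tilde X$ be the value decoded from the first responding node. If no node responds, put $\tilde X=m_X+\varepsilon_X$ when $X\in\bW(e)$, and $\tilde X=0$ otherwise. Use the value $0$ wherever these rules are undefined. Now replace $X$ by $\tilde X$ in the equation of $Y$. When $X\in\bW(e)$, the parents of $X$ are parents of $Y$ by \eqref{eq:inherit}. The new SCM therefore has graph $\cM_e$.

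\textbf{Experiments that do not screen $e$.} If $Y\in\bI$, the replacement has no effect. Otherwise some node of $\bW(e)$ is outside $\bI$, and $\tilde X=X$ almost surely. The distribution is thus the original one. For almost all coefficients it is faithful to $\cM_\Ib$ for every $\bI$, and hence to $(\cM_e)_\Ib$ by Lemma~\ref{lem:decoy}.

\textbf{Experiments that screen $e$.} No node responds, so the new SCM is linear Gaussian with graph $(\cM_e)_\Ib$. If $X\notin\bW(e)$, its coefficients are a subset of the original ones. If $X\in\bW(e)$, the equation of $Y$ has coefficients $\beta_{PY}+\beta_{XY}\beta_{PX}$ on $P\in Pa(X)$. It has $\beta_{XY}\gamma_{XS}$ on $L_{\{X,S\}}$ and $\beta_{XY}$ on $\varepsilon_X$, and all other coefficients are unchanged. In either case the new coefficients are a polynomial function of the old ones, whose image contains an open set. So the new model is faithful for almost all original coefficients.

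There are finitely many pairs $(e,\bI)$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:dist}
Suppose a strategy receives the entire distribution of each experiment. If it is correct for all SCMs that are faithful in every experiment and have graph in $[\cG]$, then it needs at least $\omega-2$ experiments in the worst case.
\end{corollary}
\begin{proof}
Run it on a generic linear Gaussian SCM on the MAG of Corollary~\ref{cor:lower}. By Theorem~\ref{thm:dist}, it must screen every doubtful edge. The count in Theorem~\ref{thm:lower} then applies.
\end{proof}

This is consistent with \citet{hyttinen}, where linearity is an assumption. Here the data are linear, but the strategy has not been promised that the mechanisms are.

\subsection{The Cost of an Unknown Ancestral Relation}\label{sec:lowsharp}

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] For each $q=2^k$ with $k\ge1$, some MEC has $q\le\omega\le q+2$ and $N\ge q+\log_2q$.
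\item[(b)] For each $q\ge2$, some MEC has $q\le\omega\le2q$, and every correct one-round strategy on it uses at least $q^2$ experiments.
\end{itemize}
\end{theorem}
\begin{proof}
Both classes are generated by DAGs of the following form. There is a root $R$, and the other nodes are divided into \emph{blocks} of size $q$. Each block is a complete DAG in some order. Its nodes have a common set of further parents, its \emph{base}, which consists of $R$ and possibly nodes of earlier blocks. Swapping two consecutive nodes of a block reverses a covered edge, so all choices of orders are Markov equivalent \citep{chickering}. Each block is a chain, so $\omega\ge q$.

Call a set \emph{closed} if it contains $R$, has at most one node in each block, and contains the base of every block it meets. All bases will be closed. Suppose that the nodes in the base of $\bQ$ are first in their blocks. Then every parent $C$ of a node $Y\in\bQ$ has $Pa(C)\subseteq Pa(Y)$, so
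\begin{equation}\label{eq:block}
\bW(R,Y)=Pa(Y).
\end{equation}
This edge is doubtful whenever $Y$ has a parent besides $R$.

(a) Take blocks $\bQ_1,\dots,\bQ_k$ with base $\{R\}$. For every closed set $\bS$ that meets all of them, add a block $\bQ_{\bS}$ with base $\bS$ and a fixed order. The skeleton has no clique larger than $q+2$.

An adversary chooses the orders of $\bQ_1,\dots,\bQ_k$ gradually. Each block that is still \emph{open} has an initial segment $\bF_i$ whose internal order is undecided. At first all $k$ blocks are open and $\bF_i=\bQ_i$. If an experiment $\bI$ contains $\bF_i$ for all open blocks, nothing changes. Otherwise call $\bI$ \emph{wasted}. The adversary picks an open block with a node in $\bF_i\setminus\bI$ and fixes its order with that node first, so that it is no longer open. In every other open block, it replaces $\bF_i$ by the larger of $\bF_i\cap\bI$ and $\bF_i\setminus\bI$, and places the rest next in a fixed order.

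Each undecided segment is now contained in, or disjoint from, each experiment performed so far. Swapping consecutive nodes in it either leaves the intervened DAG unchanged or reverses a covered edge of that DAG. All completions therefore give the same answers, and the adversary reports these.

After fewer than $k$ wasted experiments, some open block has $|\bF_i|\ge2$, and a correct strategy cannot stop. So $k$ experiments are wasted. Let $\bS$ consist of $R$ and the $k$ first nodes. Each wasted experiment omits a node of $\bS$. By Theorem~\ref{thm:lower} and \eqref{eq:block}, the edges from $R$ into $\bQ_{\bS}$ require $q$ distinct experiments that contain $\bS$. The total is at least $q+k$.

(b) Build the DAG in $q$ stages, starting from $R$. At each stage, add $q$ blocks with base $\bS$ for every closed set $\bS$ of earlier nodes. Given a clique, consider a block of the latest stage that it meets. The rest of the clique lies in the base of that block. It consists of at most $R$ and one node from each earlier stage. Hence $\omega\le2q$.

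Let $\cI$ be a correct one-round design. Let $Y$ belong to a block $\bQ$ with base $\bS$. Choose orders with the nodes of $\bS$ first and $Y$ last. Theorem~\ref{thm:lower} and \eqref{eq:block} give $\bI_Y\in\cI$ that contains $\bS\cup(\bQ\setminus\{Y\})$ and omits $Y$. Within one block these $q$ experiments are distinct.

We construct closed sets $\bS_t$ within the first $t$ stages such that at least $tq$ members of $\cI$ do not contain $\bS_t$. Start with $\bS_0=\{R\}$. Stage $t+1$ has $q$ blocks with base $\bS_t$. Greedily choose one node $Y$ from each so that the $q$ experiments $\bI_Y$ are distinct, and add these nodes to $\bS_t$ to obtain $\bS_{t+1}$. The chosen experiments contain $\bS_t$ but not $\bS_{t+1}$, so the count rises by $q$. At $t=q$ we obtain $|\cI|\ge q^2$.
\end{proof}

\section{Unbounded-size Experiment Design}\label{sec:unb}

We now match the lower bounds. Algorithm~\ref{alg} recovers the directed edges in two rounds. Its steps are justified below, and Section~\ref{sec:step2} adds the non-adjacent bidirected edges.

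\begin{algorithm}[ht]
\caption{Learning $\cRB(\cG)$ in two rounds}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the PAG $\cP$
\STATE Compute $\bow$ and a proper coloring of it.
\STATE \textbf{Round 1.} For each binary digit of the colors and each value of that digit, intervene on the nodes having that value. Recover $\le$.
\STATE Compute $\cG^*$, the relation $\prec$, the doubtful edges, and the ranks of their heads.
\STATE \textbf{Round 2.} For each rank $k$, intervene on the set $\bI_k$ in \eqref{eq:design}.
\STATE Test each doubtful edge by Lemma~\ref{lem:test}. Return $\cRB(\cG^*)$ without the rejected edges.
\end{algorithmic}
\end{algorithm}

\subsection{Step 0: Identify $\bow$}

The FCI algorithm recovers $\cP$ from the observational independences, also in the presence of cycles \citep{mooij}. Definite visibility is a reachability condition, so $\bow$ is found in polynomial time. Proposition~\ref{prop:color} colors it with $c\le\omega^2$ colors.

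\subsection{Step 1.1: Identify the Ancestral Relation}

\begin{lemma}\label{lem:anc}
Suppose that whenever $X\lhd Y$, some experiment contains $X$ and omits $Y$. Then $\cP$ and these experiments determine the ancestral relation.
\end{lemma}
\begin{proof}
A node $X\in\bI$ has no parents and no ties in $\cG_\Ib$. By Proposition~\ref{prop:moral}, it is marginally dependent on $Y$ exactly when it is an ancestor of $Y$ in $\cG_\Ib$. Record all such pairs $(X,Y)$, together with the edges $X\to Y$ of $\cP$. Every recorded pair has $X\le Y$, using (P1).

A true edge $X\to Y$ has no arrowhead at $X$ in $\cP$. So it is directed in $\cP$ or satisfies $X\lhd Y$, and in either case it is recorded. Hence $\le$ is the reflexive transitive closure of the recorded pairs.
\end{proof}

Distinct colors differ in some digit. Round~1 therefore meets the hypothesis, with $2\lceil\log_2c\rceil\le4\lceil\log_2\omega\rceil$ experiments.

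\subsection{Step 1.2: Identify Directed Edges}

The skeleton of $\cP$ and the relation $\le$ determine $\cG^*$. One CI test now decides each screened edge.

\begin{lemma}\label{lem:test}
Let $\cH\in\AC$.
\begin{itemize}
\item[(a)] Let $\bA\subseteq Anc(Y)$ be ancestral in $\cH_\Ib$. If $\bS$ is a district of $\bA$ in $\cH_\Ib$ whose family contains $Y$ and another node, then $\bS\cap\bI=\varnothing$ and $C\prec Y$ for all $C\in\bS\setminus\{Y\}$.
\item[(b)] If $\bI$ screens the edge $e=(X,Y)$ of $\cG^*$, then $e$ is absent from $\cH$ if and only if $Pa^*(Y)\setminus\{X\}$ $\sigma$-separates $X$ and $Y$ in $\cH_\Ib$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A node of $\bI$ is a district whose family is a single node, so $\bS\cap\bI=\varnothing$. The set $\bS$ contains $Y$ or a child of $Y$. Such a child is an ancestor of $Y$ in $\cH$, and so is tied to $Y$ in $\cH$. Ties of $\cH_\Ib$ are ties of $\cH$. Hence $\bS\subseteq Dis_\cH(Y;Anc(Y))$, and Lemma~\ref{lem:link}(b) applies.

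(b) If $e$ is present, it survives the experiment and no set separates its ends. Suppose it is absent. Consider the moral graph of $\bA=Anc_{\cH_\Ib}(Fa^*(Y))$. By (a), every neighbor of $Y$ lies in $Pa_\cH(Y)$, or in $Fa^*(C)$ for some $C\prec Y$ with $C\notin\bI$. By \eqref{eq:inherit}, all these neighbors lie in $Pa^*(Y)$. None of them is $X$, because $\bW(e)\subseteq\bI$. Proposition~\ref{prop:moral} gives the separation.
\end{proof}

\begin{theorem}\label{thm:exact}
For every DMG $\cG$, a collection of experiments determines the directed edges throughout $\AC$ if and only if it screens every doubtful edge. Moreover,
\[
N(\AC)=\kappa(\cG),
\]
and this value is attained by a one-round design computable in polynomial time from $\cG^*$.
\end{theorem}
\begin{proof}
Necessity and the lower bound are Theorem~\ref{thm:lower}. For sufficiency, recall that all directed edges of a member $\cH$ lie in $\cG^*$. An edge $e=(X,Y)$ that is not doubtful belongs to $\cH$. Indeed, if $\bW(e)=\varnothing$, this follows from Lemma~\ref{lem:test}(b) with $\bI=\varnothing$, since $X$ and $Y$ are inseparable. Otherwise every directed path from $X$ to $Y$ uses $e$. The doubtful edges are decided by Lemma~\ref{lem:test}(b).

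To build the design, list the nodes in an order that extends $<$. The \emph{rank} of a doubtful node is the largest size of a chain of doubtful nodes that ends at it and follows this list. Ranks lie in $\{1,\dots,\kappa\}$. If $C\prec Y$ and both are doubtful, their ranks differ: either $C$ is listed first, or $C\sim Y$ and hence $Y\prec C$. Put
\begin{equation}\label{eq:design}
\bI_k=\bigcup\{\bW(e):\ e\text{ is doubtful and its head has rank }k\}.
\end{equation}
This set contains no node of rank $k$, so it screens every edge in the union. The sets $\bR(X,Y)$, the doubtful edges and the ranks all come from reachability or from longest paths in a DAG.
\end{proof}

Combining the steps gives our main result.

\begin{theorem}\label{thm:main}
For every Markov equivalence class of DMGs,
\[
\omega-2\ \le\ N([\cG])\ \le\ \omega+4\lceil\log_2\omega\rceil .
\]
Algorithm~\ref{alg} attains the upper bound in two rounds, and runs in polynomial time given $\cP$. The lower bound also holds for strategies that see the entire interventional distributions. In one round, $\omega^2$ experiments suffice.
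\end{theorem}
\begin{proof}
The lower bounds are Corollaries~\ref{cor:lower} and~\ref{cor:dist}. By Lemma~\ref{lem:anc} and Theorem~\ref{thm:exact}, the algorithm is correct and uses at most $4\lceil\log_2\omega\rceil+\kappa(\cH)$ experiments when the true graph is $\cH$. Chains are cliques of $\bow$ by Lemma~\ref{lem:bow}(a), so $\kappa(\cH)\le\omega$.

For one round, intervene on the complement of each color class of $\bow$. The experiment that omits $Y$ contains every $C$ with $C\lhd Y$. It thus meets the hypothesis of Lemma~\ref{lem:anc}, and it screens all edges into $Y$ for every possible ancestral relation.
\end{proof}

The same proof and Theorem~\ref{thm:lower} give a guarantee for individual instances.

\begin{corollary}
If the true graph $\cG$ is a DAG or a MAG, every strategy correct on $[\cG]$ performs at least $\kappa(\cG)$ experiments on $\cG$ itself. Algorithm~\ref{alg} performs at most $\kappa(\cG)+4\lceil\log_2\omega\rceil$.
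\end{corollary}

\begin{remark}
The graph $\bow$ is a subgraph of $\cG^{obs}$, and a chain meets at most one SCC in each layer. So with an optimal coloring, Algorithm~\ref{alg} never exceeds the bound \eqref{eq:xz}.
\end{remark}

\begin{example}\label{ex:gap}
Take the complete DAG on $Y_1,\dots,Y_m$. Give each $Y_i$ a private parent $Z_i$, and give $Y_1$ a second private parent $Z_0$. Each $Y_i\to Y_j$ is definitely visible because of $Z_i$. Thus $\bow$ is a forest and $\omega=2$. Intervening on the complements of its two color classes recovers the directed edges throughout the MEC. In contrast, $\sum_k\zeta^k_{\max}=m+1$.
\end{example}

\subsection{Step 2: Identify Non-adjacent Bidirected Edges}\label{sec:step2}

\begin{definition}[Resolving a pair]
A pair $p=\{X,Y\}$ is a \emph{candidate} if $X\in Sib^*(Y)$ or $X\prec Y$, and deleting the directed edges between $X$ and $Y$ from $\cG^*$ preserves $\le$. Let $\cN_p$ be $\cG^{\{X,Y\}}$ without any edge between $X$ and $Y$. An experiment $\bI$ \emph{resolves} $p$ if $X,Y\notin\bI$ and $X,Y$ are separable in $(\cN_p)_\Ib$.
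\end{definition}

By (M1), this condition can be checked in polynomial time. By Lemma~\ref{lem:link}(b), the nodes of a candidate either are incomparable or can be named so that $X\prec Y$.

\begin{theorem}\label{thm:bidirected}
A collection $\cI$ determines $\cRA(\cH)$ throughout $\AC$ if and only if $\cI\cup\{\varnothing\}$ screens every doubtful edge and resolves every candidate.
\end{theorem}
\begin{proof}
Write $\cN=(\cN_p)_\Ib$.

\textbf{Necessity.} Screening is necessary by Theorem~\ref{thm:exact}. For a candidate $p$, let $\cN_p^+$ be $\cN_p$ with $X\bi Y$ added. It arises from $\cG^{\{X,Y\}}$ by deleting directed edges between tied nodes while preserving $\le$. This changes no moral graph, so $\cN_p^+\in\AC$ by Lemma~\ref{lem:free}. Also $\cRA(\cN_p^+)\ne\cRA(\cN_p)$. It suffices to show that the two graphs have the same independences under every $\bI$ that does not resolve $p$.

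This is clear if $\bI$ meets $p$. Otherwise $X,Y\in Fa_\cN(\bS)$ for a district $\bS$ of $Anc_\cN(p)$. If $X$ and $Y$ are incomparable, both lie in $\bS$ by (M3), and the new edge merges no districts.

Let $X\prec Y$. A child of $Y$ in $\bS$ differs from $X$ and lies in the SCC of $Y$ in $\cG^*$, so it is a sibling of $Y$ in $\cN$. Hence $Y\in\bS$. Consider an ancestral set $\bA$ of $\cN$ in which $X$ and $Y$ lie in different districts. By \eqref{eq:inherit} and Lemma~\ref{lem:trans}, every sibling of $X$ in $\cN$ is a sibling of $Y$. Thus $Dis(X;\bA)=\{X\}$. The parents of $X$ are parents of $Y$, and $X\in Fa_\cN(\bS)$. So $Fa_\cN(X)\subseteq Fa_\cN(Dis(Y;\bA))$, and merging the two districts adds no moral edge.

\textbf{Sufficiency.} The directed edges of $\cH$ are known by Theorem~\ref{thm:exact}. Suppose none joins $X$ and $Y$. If $X\bi Y$ in $\cH$, then the pair is a candidate by Lemma~\ref{lem:link}(b), and it stays inseparable under every experiment that omits it. Now let $p$ be a candidate with no edge in $\cH$, and let $\bI$ resolve it. We show that $X$ and $Y$ are separable in $\cH_\Ib$, so that this experiment decides the edge.

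Suppose instead that $X,Y\in Fa(\bS)$ for a district $\bS$ of $Anc_{\cH_\Ib}(p)$. Then $\bS\cap\bI=\varnothing$. Also $\bS\subseteq Anc_\cN(p)$, because $\cN_p$ contains all directed edges of $\cH$.

\textit{Case I: $X$ and $Y$ are incomparable.} Both lie in $\bS$ by (M3), but they are not tied. Take a sequence $X,C_1,\dots,C_k,Y$ of distinct nodes in $\bS$, with consecutive terms linked in $\cH$ and with $k\ge1$ minimal. No $C_i$ is a strict descendant of $X$ or $Y$. If $k=1$, then $C_1\in Sib^*(X)$ or $C_1\prec X$, and likewise for $Y$. So $X\bi C_1\bi Y$ in $\cN$. If $k\ge2$, then by Lemma~\ref{lem:link}(c) no $C_i$ is an ancestor of a neighboring term. Consecutive terms are then incomparable, and hence siblings in $\cN$. In both cases $X$ and $Y$ are linked in $\cN$.

\textit{Case II: $X\prec Y$.} By Lemma~\ref{lem:test}(a), every $C\in\bS\setminus p$ has $C\prec Y$, so $C\bi Y$ in $\cN$. Some such $C$ is a child of $X$ or is tied to $X$ in $\cH_\Ib$. This is immediate if $X\notin\bS$. If $X\in\bS$, then $\bS\ne\{X\}$ because $Y$ is not a parent of $X$, so $X$ has a tie. If that tie is to $Y$, their common SCC has a third node, which we take as $C$.

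If $X\le C$, then $X\to C$ in $\cN$. Otherwise $C\in Sib^*(X)$ or $C\prec X$, and $X\bi C$ in $\cN$.

In both cases (M1) makes $X$ and $Y$ inseparable in $\cN$, contrary to the choice of $\bI$.
\end{proof}

\section{Bounded-size Experiment Design}\label{sec:bounded}

Suppose now that each experiment may contain at most $M\ge1$ variables. The bounded design of \citet{xu} requires $M$ to cover all layers but the last. The exact threshold can be much smaller.

\begin{theorem}\label{thm:bounded}
A correct strategy with experiments of size at most $M$ exists on $\AC$ if and only if $M\ge\mu(\cG)$. It exists on $[\cG]$ if and only if $M\ge\max_{\cH\in[\cG]}\mu(\cH)$. On $\AC$, the optimal number of such experiments, adaptive or not, equals the least number of sets of size at most $M$ that together screen all doubtful edges. This number is at most
\[
\kappa+\left\lfloor\frac{\sum_{e\text{ doubtful}}|\bW(e)|}{M-\mu+1}\right\rfloor .
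\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, a correct strategy performs a screening collection on $\cG^*$. By Theorem~\ref{thm:exact}, every screening collection is a correct one-round strategy. This proves the equality. The set $\bW(e)$ is the smallest experiment that screens $e$, which gives the threshold on $\AC$. On $[\cG]$, singleton experiments first determine $\le$ by Lemma~\ref{lem:anc}.

For the last bound, process the doubtful edges one rank at a time. Add $\bW(e)$ to the current experiment if the result has at most $M$ nodes, and start a new experiment otherwise. Each experiment is a subset of some $\bI_k$, so it screens the edges assigned to it. All but the last experiment of each rank have at least $M-\mu+1$ nodes.
\end{proof}

The first paragraph of this proof applies to any nonnegative costs on experiments. Once the ancestral relation is known, adaptivity never lowers the worst-case cost of finding the directed edges.

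\section{Conclusion}\label{sec:conclusion}

The number of experiments needed to find all direct causes, with feedback and confounding allowed, can be read from the observational PAG. It equals the clique number of the bow graph up to an additive logarithmic term. Two rounds achieve this, whereas one round can be quadratically worse. Given the ancestral relation, the screening condition describes exactly which designs succeed.

Several questions are not settled here.
\begin{itemize}
\item \textbf{Bidirected edges.} Theorem~\ref{thm:bidirected} characterizes one-round designs but gives no formula for their number. We have not treated bidirected edges that coexist with directed ones.
\item \textbf{Cyclic models under $d$-separation.} CI tests then reveal structure inside an SCC, and our canonical graph does not apply.
\item \textbf{Finite samples.} Our upper bounds assume exact CI answers and do not bound the number of observations per experiment.
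\end{itemize}

\end{document}
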